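# Smooth Solutions of Dynamic Programs by Value Iteration: A Short Proof of a Theorem of Loertscher and McLennan

Claude

*Autonomous unpublished manuscript*

**Abstract**

Loertscher and McLennan (2020) show that if the myopic problem of a dynamic program is smooth and nondegenerate, and the transition preserves smoothness, then for small discount factors the value and policy functions are smooth, with derivatives that are Lipschitz in the discount factor and the reward. We derive this theorem from one estimate for static maximization. The parameters are adjoined to the state, and value iteration is shown to preserve a single Lipschitz bound, which gives smoothness and parameter dependence together. The theorem for manifolds reduces to the Euclidean one by a quadratic penalty. We also give short proofs of the accompanying results on learning traps.

**Keywords:** dynamic programming, value iteration, envelope theorem, learning traps.

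**JEL Classification:** C61, D83.

## 1 Introduction

This paper concerns the smoothness of the solution of a stochastic dynamic program when the future is heavily discounted. At discount factor zero the program is a family of static problems, to which the implicit function theorem applies. The main theorem of Loertscher and McLennan (2020), henceforth LM, says that the resulting smoothness persists at nearby discount factors. Our contribution is a short, self-contained proof. It covers their Theorem 1 and its generalization, Theorem B1, with no added hypotheses. (One index in the printed statement of their Theorem 1 must be corrected; see Remark 2.1.)

### 1.1 The Dynamic Programming Argument

LM show that the Bellman update is a contraction in a $C^r$ metric, and then apply a contraction theorem with parameters. To do so they factor the update into several nonlinear operators, prove that each is "tame," and develop rules for combining tame operators. The Euclidean case takes eleven lemmas and eight propositions, and the operators are then treated again, chart by chart, on manifolds.

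We use only the usual contraction in the sup norm. Consider all the programs at once, as a family indexed by the reward and the discount factor. The theorem then makes a single quantitative assertion: the derivatives of the solution are *jointly* Lipschitz in the index and the state. A bound of this kind survives pointwise limits, so it is enough to check it for the finite horizon problems. This is an induction on the horizon. Maximization and expectation enlarge the bound by a controlled amount, and discounting brings it back down. No calculus of operators, $C^r$ contraction, or separate argument for parameter dependence is needed.

### 1.2 The Learning Application

LM apply their theorem to a Bayesian experimenter whose beliefs may converge to a point at which she stops learning. Their local criteria for this follow from the fact that a small power of the distance to that point is a supermartingale. We include the argument, and the passage from myopic to forward-looking behavior.

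### 1.3 Related Literature

The closest work is LM, whose proof is the only earlier one we know. From it we retain the use of state-action value functions (see Ma and Stachurski (2018)), Lipschitz bounds on the highest derivatives, and the combination of implicit differentiation with the envelope theorem. Differentiability under other hypotheses is studied by Benveniste and Scheinkman (1979), Blume et al. (1982), and Santos (1991). Araujo (1991) shows that higher differentiability can fail.

The devices that shorten the proof are borrowed. Obtaining smoothness from a sup norm contraction that preserves a $C^{r,1}$ ball is a classical method for invariant manifolds (Lanford (1973), Henry (1981)), as is treating a parameter as a state that never moves (Ruelle and Takens (1971)). Lipschitz bounds on value functions are propagated through value iteration by Hinderer (2005) and Asadi et al. (2018). Our estimate for maximizers is of a standard type (Bonnans and Shapiro (2000)). Frick et al. (2023) use small powers to construct supermartingales in learning models. The vanishing marginal value of information, used in Corollary 3.1, goes back to Radner and Stiglitz (1984).

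### 1.4 Organization of the Remainder

Section 2 states the theorem, Section 3 treats learning, and Section 4 concludes. The theorem is proved in Appendix A and extended to manifolds in Appendix B. Neither appendix uses Section 3.

## 2 Euclidean Dynamic Programming

### 2.1 Notation and Conventions

Products of metric spaces carry the sum metric; other usual choices affect only constants. For a function $\varphi$ from a metric space to a Euclidean space, $\operatorname{Lip}\varphi$ is its least Lipschitz constant, and
$$|\varphi|_{\mathrm L}=\max\{\sup|\varphi|,\ \operatorname{Lip}\varphi\}\in[0,\infty].$$

A nonempty compact set is *regular* if it is the closure of its interior. Let $X$ be a regular subset of a Euclidean space. We write $\Delta^r f$ for the list of partial derivatives of $f$ of orders $0,\dots,r$, with one entry for each ordered tuple of indices. As in LM, $C^r_{\mathrm w}(X)$ consists of the continuous functions on $X$ that are $C^r$ on the interior and for which $\Delta^r f$ extends continuously to $X$. The same notation is used for vector valued functions. Set
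$$\|f\|_r=\max_X|\Delta^r f|,\qquad \|f\|_{r,1}=|\Delta^r f|_{\mathrm L},$$
and let $C^{r,1}_{\mathrm w}(X)$ be the subspace on which the second norm is finite. It contains the restriction of any function that is $C^{r,1}$ near $X$, that is, $C^r$ with locally Lipschitz partials.

We use the following elementary fact.

> (∗) If $C^r$ functions $f^n$ on an open set converge pointwise to $f$, and $\Delta^r f^n$ converges uniformly, then $f$ is $C^r$ and $\Delta^r f=\lim\Delta^r f^n$.

### 2.2 Basics of Dynamic Programming

The sets $\Omega$ of states and $A$ of actions are regular subsets of Euclidean spaces, and $Q(\omega,a)$ is the distribution of the next state. Define
$$Ju(\omega)=\max_{a\in A}u(\omega,a),\qquad KV(\omega,a)=\int_\Omega V(\omega')\,Q(\omega,a;d\omega').$$
Both operators are 1-Lipschitz in the sup norm, and $J$ preserves continuity. The hypothesis on $Q$ below implies that $K$ takes polynomials to continuous functions, so by uniform approximation $K$ also preserves continuity.

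Thus, for a continuous reward $v$ and $|\delta|<1$, the map
$$u\mapsto v+\delta KJu$$
is a contraction of $C(\Omega\times A)$. Its iterates converge uniformly to its unique fixed point $u_{v,\delta}$. In LM's terminology, $u_{v,\delta}$ is the *refactored value function*, $V_{v,\delta}=Ju_{v,\delta}$ is the *value function*, and a stationary policy is *optimal* if it selects a maximizer of $u_{v,\delta}(\omega,\cdot)$ at every $\omega$.

### 2.3 Smooth Dynamic Programs

Let $r\ge2$ and $u\in C^r_{\mathrm w}(\Omega\times A)$. For every $\omega$, the function $u(\omega,\cdot)$ is $C^r$ on the interior of $A$, and its derivatives are the corresponding entries of $\Delta^r u$. For a boundary state this follows from (∗), by approximating with interior states. We say that $u$ *satisfies the standard conditions* if each $u(\omega,\cdot)$ has exactly one maximizer, the maximizer is interior, and $\partial_{aa}u$ is negative definite there.

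LM's hypothesis on the transition, with their definition of tameness written out, is as follows. The transition $Q$ is *$r$th order smoothing* if:

1. $K$ maps $C^r_{\mathrm w}(\Omega)$ into $C^r_{\mathrm w}(\Omega\times A)$, continuously for $\|\cdot\|_r$.
2. Each element of $C^r_{\mathrm w}(\Omega)$ has a $\|\cdot\|_r$-neighborhood such that, for every $\|\cdot\|_{r,1}$-bounded subset $T$ of it, $K(T)$ is $\|\cdot\|_{r,1}$-bounded and $K|_T$ is Lipschitz for $\|\cdot\|_r$.

Because $K$ is linear, this amounts to two inequalities.

**Lemma 2.1.** *$Q$ is $r$th order smoothing if and only if $K$ maps $C^r_{\mathrm w}(\Omega)$ into $C^r_{\mathrm w}(\Omega\times A)$ and there is a $k>0$ such that, for all $V\in C^r_{\mathrm w}(\Omega)$,*
$$\|KV\|_r\le k\|V\|_r\quad\text{and}\quad\|KV\|_{r,1}\le k\|V\|_{r,1}.\tag{2.1}$$

*Proof.* The inequalities clearly imply both conditions. Conversely, continuity gives the first inequality. For small $s>0$ the ball $\{\|V\|_{r,1}\le s\}$ lies in the given neighborhood of $0$. Its image is therefore $\|\cdot\|_{r,1}$-bounded, and scaling gives the second. □

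**Theorem 1** (Loertscher and McLennan). *Let $r\ge2$, let $u_0\in C^{r,1}_{\mathrm w}(\Omega\times A)$ satisfy the standard conditions, let $Q$ be $r$th order smoothing, and let $\Lambda\ge\operatorname{Lip}\Delta^r u_0$. There are $\zeta>0$ and $\varepsilon\in(0,1)$ such that, if*
$$B=\{v\in C^r_{\mathrm w}(\Omega\times A):\ \|v-u_0\|_r\le\zeta,\ \operatorname{Lip}\Delta^r v\le\Lambda\}$$
*is metrized by $\|\cdot\|_r$, the following hold for $(v,\delta)\in B\times[-\varepsilon,\varepsilon]$:*

*(a) $V_{v,\delta}$ and $u_{v,\delta}$ are of class $C^{r,1}_{\mathrm w}$, and there is a unique optimal policy $\pi_{v,\delta}$, which is of class $C^{r-1,1}_{\mathrm w}$.*

*(b) $u_{v,\delta}$ satisfies the standard conditions. In particular, so does $v=u_{v,0}$.*

*(c) $\Delta^rV_{v,\delta}$, $\Delta^ru_{v,\delta}$, and $\Delta^{r-1}\pi_{v,\delta}$ are Lipschitz functions of $(v,\delta)$ in the sup norm.*

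The case $v=u_0$ is LM's Theorem 1. The variable reward is taken from their Theorem B1.

**Remark 2.1.** LM's Theorem 1 is printed with $r$ in place of $r-1$ for the policy. Their introduction, proof, and Theorem B1 have $r-1$, and this cannot be improved. Let $\Omega=[-1,1]$ and $A=[-2,2]$, let $Q$ be constant, and let
$$u_0(\omega,a)=\omega a-\frac{a^2}{2}-\frac{a_+^{r+1}}{r+1},\qquad a_+=\max\{a,0\}.$$
All the hypotheses hold. For every $\delta$ the optimal policy is the inverse of $a\mapsto a+a_+^r$, which is not $C^r$.

## 3 The Learning Model

Let $\Theta$ and $Y$ be finite sets of parameters and outcomes, and let $\Omega$ be the simplex of beliefs on $\Theta$, viewed in its affine hull. Under $\theta$, action $a$ produces outcome $y$ with probability $q_\theta(y|a)>0$. At belief $\omega$, the probability of $y$ and the resulting posterior are
$$q(y|\omega,a)=\sum_\theta\omega_\theta q_\theta(y|a),\qquad \beta_\theta(\omega,a,y)=\frac{\omega_\theta q_\theta(y|a)}{q(y|\omega,a)}.$$
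Hence $KV(\omega,a)=\sum_y q(y|\omega,a)V(\beta(\omega,a,y))$.

**Proposition 3.1.** *If each $q_\theta(y|\cdot)$ is $C^{r,1}$ near $A$, then $Q$ is $r$th order smoothing.*

*Proof.* Interior beliefs have interior posteriors. So at interior points $x=(\omega,a)$ the product and chain rules give
$$\Delta^rKV(x)=\sum_yT_y(x)\,\Delta^rV(\beta(x,y)),$$
where the matrices $T_y$ do not depend on $V$, and $T_y$ and $\beta(\cdot,y)$ are Lipschitz on $\Omega\times A$. This formula extends $\Delta^rKV$ to the boundary and implies (2.1). □

Now suppose that the $q_\theta(y|\cdot)$ and a policy $\pi$ are $C^1$, and let $\{\tilde\omega_t\}$ be the induced beliefs. Fix an interior belief $\omega^*$ at which $a^*=\pi(\omega^*)$ is *uninformative*, meaning that $q_\theta(y|a^*)=q(y|a^*)$ is independent of $\theta$. Each map $F_y(\omega)=\beta(\omega,\pi(\omega),y)$ fixes $\omega^*$. For $\sigma$ in the sphere $S$ of unit vectors tangent to $\Omega$, let
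$$m(\sigma)=\sum_yq(y|a^*)\ln|DF_y(\omega^*)\sigma|\in[-\infty,\infty).$$

**Theorem 2.** *If $m<0$ on $S$, there are $s,\rho>0$ such that, from any initial belief with $0<|\omega_0-\omega^*|<\rho$,*
$$\mathbb P\big(|\tilde\omega_t-\omega^*|\ge\rho\text{ for some }t\big)\le\big(|\omega_0-\omega^*|/\rho\big)^s.$$
*Outside this event, $\tilde\omega_t\to\omega^*$ almost surely.*

**Theorem 3.** *If $m>0$ on $S$, then with probability one $\tilde\omega_t$ does not converge to $\omega^*$ unless it equals $\omega^*$ at some date.*

The first result gives LM's Theorem 2, with their constants equal to $C=2$ and $\gamma=e^{-s}$. Their Theorem 3 is stated without the exception for exact hits. The exception is needed because the hypothesis is local, while a distant belief may have $\omega^*$ as a posterior.

*Proof of Theorems 2 and 3.* Let $s$ run through the numbers $2^{-n}$ for Theorem 2 and the numbers $-2^{-n}$ for Theorem 3. In the second case no $DF_y(\omega^*)\sigma$ vanishes. In either case
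$$\varphi_s(\sigma)=\sum_yq(y|a^*)\,|DF_y(\omega^*)\sigma|^s$$
is continuous on $S$. Since $(\varphi_s(\sigma)-1)/s\to m(\sigma)$, the open sets $\{\varphi_s<1\}$ cover $S$. They increase with $n$ because $\varphi_{s/2}\le\varphi_s^{1/2}$. By compactness we may fix $s$ and $\kappa$ with $\max_S\varphi_s<\kappa<1$.

Set $Z_t=|\tilde\omega_t-\omega^*|^s$. As $h\to0$, $(F_y(\omega^*+h\sigma)-\omega^*)/h\to DF_y(\omega^*)\sigma$ uniformly on $S$, and the outcome probabilities converge uniformly too. So there is a punctured ball $D=\{0<|\omega-\omega^*|<\rho\}$ such that
$$\mathbb E(Z_{t+1}\mid\tilde\omega_t)\le\kappa Z_t\quad\text{when }\tilde\omega_t\in D.$$
Start in $D$, and let $\tau$ be the first date outside it. Then $\mathbb E(Z_t;\,\tau>t)\le\kappa^tZ_0$. Summing over $t$ shows that $Z_t\to0$ almost surely on $\{\tau=\infty\}$.

If $s>0$, the nonnegative supermartingale $Z_{t\wedge\tau}$ reaches $\rho^s$ with probability at most $Z_0/\rho^s$. Otherwise the belief is absorbed at $\omega^*$ or $\tau=\infty$. This proves Theorem 2.

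If $s<0$, then $Z_t>\rho^s$ before $\tau$, so $\tau<\infty$ almost surely. By the Markov property, the probability of staying in $D$ from some date onward is zero. This proves Theorem 3. □

In the next result the reward is $u_0$, and we drop it from the subscripts.

**Corollary 3.1.** *Suppose the $q_\theta(y|\cdot)$ are $C^{2,1}$, $u_0\in C^{2,1}_{\mathrm w}(\Omega\times A)$ satisfies the standard conditions, and the myopic policy $\pi_0$ satisfies the hypotheses of Theorem 2 at $\omega^*$. Then so does $\pi_\delta$ for all small $|\delta|$.*

*Proof.* Theorem 1 applies with $r=2$. The posterior $\beta(\omega^*,a,y)$ has mean $\omega^*$ and differs from $\omega^*$ by $O(|a-a^*|)$. Expanding $V_\delta$ to first order gives
$$KV_\delta(\omega^*,a)=V_\delta(\omega^*)+o(|a-a^*|).$$
Since $u_\delta=u_0+\delta KV_\delta$, the action $a^*$ is a critical point of $u_\delta(\omega^*,\cdot)$. By (c), for small $|\delta|$ this function is strictly concave on a fixed ball about $a^*$ that contains $\pi_\delta(\omega^*)$. Hence $\pi_\delta(\omega^*)=a^*$.

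Among policies with this value at $\omega^*$, $m(\sigma)$ is a continuous $[-\infty,\infty)$-valued function of $(\sigma,D\pi(\omega^*))$. Since $S$ is compact and $D\pi_\delta(\omega^*)\to D\pi_0(\omega^*)$, it remains negative for small $|\delta|$. □

## 4 Concluding Remarks

The proof of Theorem 1 separates the roles of the hypotheses. The standard conditions enter only through a static estimate, and the transition enters only through (2.1). The first inequality there controls variation in the parameters, and the second controls variation in the state. The resulting $\varepsilon$ depends on $r$, so the argument does not settle LM's question of whether the policies in their examples are $C^\infty$ on a fixed interval of discount factors.

## A Proof of Theorem 1

We state three supporting results, deduce the theorem, and then prove them.

### A1 Lipschitz Families

Let $P$ be a metric space. A *family* on a regular set $X$ is a function $f$ on $P\times X$, with members $f_p=f(p,\cdot)$. The operators $J$, $K$, and $\Delta^r$ act on each member separately; we never differentiate in $p$. If every member is in $C^r_{\mathrm w}(X)$, let
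$$[\![f]\!]_r=|\Delta^rf|_{\mathrm L},\quad\text{computed on }P\times X.$$
Otherwise let $[\![f]\!]_r=\infty$. Finiteness of $[\![f]\!]_r$ implies both that each $f_p$ is in $C^{r,1}_{\mathrm w}(X)$ and that $p\mapsto\Delta^rf_p$ is Lipschitz in the sup norm.

**Lemma A1** (Expectation). *$[\![KV]\!]_r\le k[\![V]\!]_r$ for every family $V$ on $\Omega$.*

**Lemma A2** (Limits). *If $f^n\to f$ pointwise and $[\![f^n]\!]_r\le c<\infty$ for all $n$, then $[\![f]\!]_r\le c$.*

**Proposition A1** (Maximization). *There is an $\eta>0$, depending only on $u_0$, with the following properties.*

*(i) Every $u\in C^r_{\mathrm w}(\Omega\times A)$ with $\|u-u_0\|_r\le\eta$ satisfies the standard conditions.*

*(ii) For each $L<\infty$ there is a $C<\infty$ such that, if $u$ is a family of such functions with $[\![u]\!]_r\le L$, and $\pi(p,\omega)$ is the maximizer of $u_p(\omega,\cdot)$, then*
$$[\![Ju]\!]_r\le C\quad\text{and}\quad[\![\pi]\!]_{r-1}\le C.$$

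### A2 The Proof

*Proof of Theorem 1.* Let $\zeta=\eta/2$ and $P=B\times[-1,1]$. The point $(v,t)\in P$ stands for the program with reward $v$ and discount factor $\varepsilon t$. The family of rewards $g_{(v,t)}=v$ satisfies
$$[\![g]\!]_r\le\max\{\|u_0\|_r+\zeta,\ \Lambda,\ 1\}.$$
Take $C$ from Proposition A1 for $L=[\![g]\!]_r+\zeta$, and choose $\varepsilon\in(0,1)$ with $2\varepsilon kC\le\zeta$. Run value iteration on all the programs simultaneously:
$$u^0=g,\qquad u^{n+1}=g+\varepsilon t\,KJu^n.$$

We claim that $[\![u^n-g]\!]_r\le\zeta$ for all $n$. This is trivial for $n=0$. If it holds for $n$, then $[\![u^n]\!]_r\le L$ and $\|u^n_p-u_0\|_r\le2\zeta=\eta$ for all $p$, so $[\![Ju^n]\!]_r\le C$. Multiplication by the coordinate $t\in[-1,1]$ at most doubles $[\![\cdot]\!]_r$. Lemma A1 therefore gives
$$[\![u^{n+1}-g]\!]_r\le2\varepsilon kC\le\zeta,$$
which proves the claim.

By Section 2.2, $u^n$ converges pointwise to the family $u$ whose member at $(v,t)$ is $u_{v,\varepsilon t}$. Lemma A2 gives $[\![u-g]\!]_r\le\zeta$, so Proposition A1 applies to $u$ as well. Its members satisfy the standard conditions, which gives (b) and the uniqueness of the policy. Moreover $[\![u]\!]_r$, $[\![Ju]\!]_r$, and $[\![\pi]\!]_{r-1}$ are finite. Since $t=\delta/\varepsilon$, this gives (a) and (c). □

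*Proof of Lemma A1.* Assume that $[\![V]\!]_r<\infty$. By (2.1) and linearity, $|\Delta^rKV_p|\le k[\![V]\!]_r$ and
$$\begin{aligned}|\Delta^rKV_p(x)-\Delta^rKV_{p'}(x')|&\le\|KV_p\|_{r,1}\,d(x,x')+\|K(V_p-V_{p'})\|_r\\&\le k[\![V]\!]_r\big(d(x,x')+d(p,p')\big).\qquad\square\end{aligned}$$

*Proof of Lemma A2.* Fix $p$. By the Arzelà–Ascoli theorem, every subsequence of $\{\Delta^rf^n_p\}$ has a further subsequence that converges uniformly on $X$. By (∗), $f_p\in C^r_{\mathrm w}(X)$ and each such limit is $\Delta^rf_p$. Hence $\Delta^rf^n\to\Delta^rf$ pointwise on $P\times X$. Pointwise limits preserve bounds and Lipschitz bounds. □

*Proof of Proposition A1.*

*Step 1: locating the maximizer.* Let $\pi_0(\omega)$ maximize $u_0(\omega,\cdot)$. The graph of $\pi_0$ is the compact set $\{u_0=Ju_0\}$, so $\pi_0$ is continuous. By compactness and the standard conditions there are $\rho,\eta>0$ such that, for every $\omega$, the open ball $U_\omega$ of radius $\rho$ about $\pi_0(\omega)$ lies in $A$ and $\partial_{aa}u_0(\omega,\cdot)\preceq-2\eta I$ on it. The continuous function $Ju_0-u_0$ is positive on the compact set $\{(\omega,a):a\in A\setminus U_\omega\}$. After reducing $\eta$, it is at least $3\eta$ there.

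Consequently $\|u-u_0\|_r\le\eta$ implies
$$\partial_{aa}u(\omega,a)\preceq-\eta I\quad\text{for }a\in U_\omega,\tag{A.1}$$
$$Ju(\omega)-u(\omega,a)\ge\eta\quad\text{for }a\in A\setminus U_\omega.\tag{A.2}$$
Every maximizer of $u(\omega,\cdot)$ thus lies in $U_\omega$, where the function is strongly concave. This proves (i).

*Step 2: the maximizer is Lipschitz.* Let $u$ be a family as in (ii). Take $z=(p,\omega)$ and $z'$ in $P\times\Omega$, and let $a=\pi(z)$ and $a'=\pi(z')$. If $a'\in U_\omega$, then (A.1) and the two first order conditions give
$$\eta|a-a'|\le|\partial_au(z,a')-\partial_au(z,a)|=|\partial_au(z,a')-\partial_au(z',a')|\le L\,d(z,z').$$
If $a'\notin U_\omega$, then (A.2) and $u(z',a')\ge u(z',a)$ give
$$\eta\le u(z,a)-u(z,a')\le[u(z,a)-u(z',a)]+[u(z',a')-u(z,a')]\le2L\,d(z,z').$$
Since $|a-a'|\le\operatorname{diam}A$, the two cases together show that
$$\operatorname{Lip}\pi\le(L/\eta)\max\{1,\,2\operatorname{diam}A\}.$$

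*Step 3: the derivatives.* Fix $p$, and write $V=Ju$ and $H=\partial_{aa}u$. Since $\pi$ is continuous and solves $\partial_au=0$, the implicit function theorem shows that it is $C^1$ on the interior of $\Omega$. There
$$D\pi=-H^{-1}\partial_{a\omega}u,\qquad DV=\partial_\omega u,\qquad D^2V=\partial_{\omega\omega}u-\partial_{\omega a}u\,H^{-1}\partial_{a\omega}u,$$
with the right hand sides evaluated at $(\omega,\pi(\omega))$. The second equation is the envelope formula, and the third is its derivative.

For $2\le j\le r$, the derivatives $D^jV$ and $D^{j-1}\pi$ exist and are fixed polynomials in the entries of $H^{-1}$ and $\Delta^ju$ at $(\omega,\pi(\omega))$. We have just seen this for $j=2$. If it holds for some $j<r$, those entries are $C^1$ functions of $\omega$. Differentiating, and substituting the formula for $D\pi$ and the identity $D(H^{-1})=-H^{-1}(DH)H^{-1}$, gives it for $j+1$.

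Thus there is a polynomial map $\Phi$, depending only on $r$ and the dimensions, such that
$$\big(\Delta^rV(z),\,\Delta^{r-1}\pi(z)\big)=\Phi\big(\pi(z),\ \Delta^ru(z,\pi(z)),\ H(z,\pi(z))^{-1}\big)\tag{A.3}$$
whenever $z=(p,\omega)$ with $\omega$ interior.

The three arguments of $\Phi$ are defined on all of $P\times\Omega$. They are bounded and Lipschitz there, with constants depending only on $L$, $\eta$, and $A$. For the first two this follows from Step 2 and $[\![u]\!]_r\le L$. For the third we also use $\|H^{-1}\|\le1/\eta$ and
$$H_1^{-1}-H_2^{-1}=H_1^{-1}(H_2-H_1)H_2^{-1}.$$
A polynomial is bounded and Lipschitz on bounded sets. So the right hand side of (A.3) extends the derivatives of the continuous functions $V_p$ and $\pi_p$ to the boundary, and its $|\cdot|_{\mathrm L}$ norm on $P\times\Omega$ is at most a constant $C$ independent of $u$. □

## B Dynamic Programming on Manifolds

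### B1 Smooth Manifolds

Let $M$ and $N$ be $C^{r,1}$ submanifolds of Euclidean spaces. As in LM, they are equipped with $C^{r,1}$ retractions $R_M$ and $R_N$ from open neighborhoods, which serve to define derivatives. We give $M\times N$ the product retraction.

Let $X$ be a regular subset of a manifold with retraction $R$, where $\operatorname{int}X$ means the relative interior. For a function $f$ on $X$, $\Delta^rf$ is defined on $\operatorname{int}X$ as the ambient derivative $\Delta^r(f\circ R)$. The definitions of Section 2 then carry over, with the Hessian at a maximizer $a$ taken on the tangent space $T_aN$. Lemma 2.1 holds with the same proof.

**Lemma B1.** *There is a regular subset $X'$ of the ambient space, contained in the domain of $R$, such that*
$$X\subset X',\qquad R(X')=X,\qquad\operatorname{int}X\subset\operatorname{int}X',\qquad R(\operatorname{int}X')\subset\operatorname{int}X.$$
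*For any such $X'$ and any $j\le r$, the linear maps $f\mapsto f\circ R$ and $g\mapsto g|_X$ between $C^j_{\mathrm w}(X)$ and $C^j_{\mathrm w}(X')$ are bounded for $\|\cdot\|_j$ and for $\|\cdot\|_{j,1}$.*

*Proof.* A retraction is a submersion onto the manifold at each point of the manifold. So $X$ has a bounded open neighborhood $O$ whose closure lies in the open set where $R$ is a submersion. Let $X'$ be the closure of the open set $O\cap R^{-1}(\operatorname{int}X)$. The first three properties are immediate, and the fourth holds because submersions are open maps.

For an ambient $C^j$ function $h$ defined near $R(x)$, the chain rule reads
$$\Delta^j(h\circ R)(x)=T(x)\,\Delta^jh(R(x)),$$
where the matrix $T(x)$ is polynomial in $\Delta^jR(x)$. Both $T$ and $R$ are locally Lipschitz, hence Lipschitz on the compact set $X'$. Apply this with $h=f\circ R$ and $x\in\operatorname{int}X'$, noting that $R\circ R=R$. Then apply it with $h=g$ and $x\in\operatorname{int}X$. In each case the right hand side extends continuously to the boundary and gives both bounds. □

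### B2 Smooth Dynamic Programs

**Theorem B1** (Loertscher and McLennan). *Theorem 1 holds when $\Omega$ and $A$ are regular subsets of $M$ and $N$.*

*Proof.* Take $\Omega'$ and $A'$ from Lemma B1, and let $R=R_M\times R_N$. Then $\Omega'\times A'$ has the properties in that lemma relative to $\Omega\times A$. We define a Euclidean program on these sets, with transition $Q'=Q\circ R$ and operators $J'$ and $K'$. Since $K'V=K(V|_\Omega)\circ R$, Lemmas 2.1 and B1 show that $Q'$ is $r$th order smoothing.

For a function $u$ on $\Omega\times A$, let
$$u'(\omega,a)=u(R_M\omega,R_Na)-|a-R_Na|^2.$$
The maximizers of $u'(\omega,\cdot)$ on $A'$ are exactly those of $u(R_M\omega,\cdot)$ on $A$, and $J'u'=(Ju)\circ R_M$. Hence
$$(v+\delta KJu)'=v'+\delta K'J'u'.$$
It follows that $(u_{v,\delta})'$ is the refactored value function of the Euclidean program with reward $v'$. So $u_{v,\delta}$, $V_{v,\delta}$, and the optimal policies are restrictions of their Euclidean counterparts.

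A point of $A$ is interior to $A$ if and only if it is interior to $A'$. For $u\in C^r_{\mathrm w}(\Omega\times A)$, at an interior maximizer $a$ the first order condition gives
$$\partial_{aa}u'(\omega,a)(w,w)=\partial_{aa}u(R_M\omega,a)(\Pi w,\Pi w)-2|w-\Pi w|^2,$$
where $\Pi=DR_N(a)$ is a projection onto $T_aN$. Therefore $u$ satisfies the standard conditions if and only if $u'$ does.

The penalty is $C^{r,1}$. By Lemma B1, the map $v\mapsto v'$ is therefore Lipschitz for $\|\cdot\|_r$, and there is a $\Lambda'$ such that $\operatorname{Lip}\Delta^rv'\le\Lambda'$ whenever $\|v-u_0\|_r\le1$ and $\operatorname{Lip}\Delta^rv\le\Lambda$. Apply Theorem 1 to $u_0'$, $Q'$, and $\Lambda'$, obtaining a set $B'$ and a number $\varepsilon$. Choose $\zeta\le1$ small enough that $v'\in B'$ for all $v\in B$. Conclusion (b) transfers by the preceding paragraph. Conclusions (a) and (c) survive restriction by Lemma B1. □
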